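# Worst-Case Efficiency and the Division of a Fleet Cap in Multi-Regional Ride-Hailing Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how a regulator who does not know demand should divide a vehicle cap among ride-hailing companies that then dispatch strategically across regions. Fares are fixed and common, the companies are substitutes, and no concavity is assumed. A division is judged by the fraction of the centrally attainable revenue that it guarantees at every Nash equilibrium, pure or mixed. For symmetric companies, in markets without wild goose chases and in the limit where each region is small, the unique best division of a duopoly is 5:1, and it guarantees exactly 5/8. Equal fleets and monopoly are the two worst divisions, each guaranteeing exactly 1/2. Under the same conditions, equal fleets are suboptimal for two to five companies and optimal for eight or more. For given fleets, without symmetry or small regions, the price of anarchy is exactly $2\rho$, where $\rho$ bounds the factor by which long pickups can reduce throughput.

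## I. Introduction

A city that caps its ride-hailing (RH) fleet must also decide who holds the licenses. A second company attracts passengers whom the first would not serve. It also gives both companies a reason to crowd into lucrative regions, where extra vehicles mainly take passengers from each other. The balance depends on demand data that regulators rarely have. It is also hard to analyze, because waiting times create increasing returns to fleet size, and long pickups can reduce throughput in the so-called wild goose chase [2], [3].

Chen and Geroliminis [1] model this competition as a static dispatching game. They study equilibrium existence on a restricted strategy set and observe, in a two-region Logit duopoly, that revenue and served demand peak near equal fleets. Other studies measure the cost of fragmentation when demand is split exogenously [4], [5], and the simulations in [6] find it largest at equal shares. Multi-market competition with equal capacities and concave revenues is treated in [7]. For given budgets, constant bounds on the price of anarchy are known for submodular welfare [8], competitive seeding [9], simultaneous contests [10], and non-atomic drivers [11], while wild goose chases can make the loss unbounded [12]. Such bounds have been optimized by redesigning utilities [13]. To our knowledge, they have not been optimized over the division of a common budget.

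We pose this design problem for the game of [1], with common fares, unrestricted strategies, and general substitute demand. The main result concerns symmetric companies, small regions, and markets without wild goose chases. In this setting, the duopoly with the best worst-case revenue has fleets in the ratio 5:1, whereas parity is as bad as monopoly. A majority company still improves on parity with up to five companies, but not with eight or more. The weakness of parity appears already under Logit demand: a monopolist can earn almost twice as much as a balanced duopoly earns at any equilibrium. For given fleets, we also determine the price of anarchy when wild goose chases are possible.

Section II describes the model. Section III bounds the loss from competition for given fleets, and Section IV optimizes the division. Section V gives numerical values, and Section VI concludes.

## II. Static Dispatching Game

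A market has $n\ge2$ companies, indexed by $i$, and $m$ regions, indexed by $j$. A *division* $\alpha$ is a probability vector that gives company $i$ the fleet $N_i=\alpha_iN_{\rm tot}$. The company chooses $N_i^j\ge0$ with $\sum_jN_i^j\le N_i$. As in [1], a *steady state* of region $j$ is a vector of empty fleets $\mathbf V^j\ge0$ such that

$$N_i^j=V_i^j+O_i^j,\qquad O_i^j=\big(w^j(V_i^j)+T_i^j\big)D_i^j(\mathbf V^j)\quad\forall i. \tag{1}$$

Here $O_i^j$ is the occupied fleet, $w^j$ the waiting time, $T_i^j>0$ the trip time, and $D_i^j\ge0$ the demand. We write $S^j=\sum_iD_i^j$ and drop $j$ when discussing one region. The assumptions are as follows.

1. **Matching:** $w$ is positive, continuous, and decreasing on $(0,\infty)$.
2. **Regular demand:** $D_i$ is bounded. Both $D_i$ and $O_i$ are continuous in $\mathbf V$ and vanish when $V_i=0$.
3. **Substitution:** $D_i$ is nonincreasing in $V_k$ for $k\ne i$, and $S$ is nondecreasing in every $V_k$.
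4. **Common fares:** a trip in region $j$ pays a fixed amount $r^j>0$, whichever company serves it.

A market is *symmetric* if, in each region, trip times are common and permuting the entries of $\mathbf V$ permutes the demands in the same way. A *Logit market* has

$$D_i=D_{\max}\frac{a_ie^{-\kappa w(V_i)}}{1+\sum_ka_ke^{-\kappa w(V_k)}},\qquad w(V)=\beta V^{-1/2}, \tag{2}$$

with regional parameters $D_{\max},\kappa,\beta>0$ and $a_i\ge0$. This is the specification of [1] with the utility of public transport normalized to one. We allow $a_i=0$ for a company that cannot serve the region.

Equation (1) may have several solutions, but one of them has the shortest waits for all companies.

**Lemma 1.** *For all regional fleets $\mathbf N$, the set $\mathcal F=\{\mathbf V\ge0: V_i+O_i(\mathbf V)\le N_i\ \forall i\}$ has a greatest element $\bar{\mathbf V}(\mathbf N)$. It is a steady state, and it is nondecreasing and upper semicontinuous in $\mathbf N$.*

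*Proof.* The set $\mathcal F$ is compact and contains $0$. By Assumption 3 it is closed under componentwise maxima, so a maximizer of $\sum_iV_i$ is its greatest element. If constraint $i$ were slack there, a small increase of $V_i$ would violate no constraint, a contradiction. Finally, $\mathcal F$ grows with $\mathbf N$ and has a closed graph. ∎

We select this steady state and write $d_i(\mathbf N)=D_i(\bar{\mathbf V}(\mathbf N))$ and $s=\sum_id_i$.

In a wild goose chase, a given fleet serves fewer trips although fewer of its vehicles are empty. We say that a market has *capacity drop at most* $\rho\ge1$ if any two steady states $\mathbf V,\tilde{\mathbf V}$ of a region in which company $i$ has the same fleet satisfy

$$V_i\ge\tilde V_i\quad\Rightarrow\quad D_i(\mathbf V)\le\rho\,D_i(\tilde{\mathbf V}). \tag{3}$$

The rivals' fleets may differ between the two states. The market is *efficient* if (3) holds with $\rho=1$. Lemma 1, Assumption 3, and (3) give

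$$s(\mathbf N)\le s(\mathbf Z),\qquad d_i(\mathbf Z)\le\rho\,d_i(Z_i,\mathbf N_{-i})\qquad\text{whenever }\mathbf Z\ge\mathbf N. \tag{4}$$

The next lemma, proved in Appendix A, bounds $\rho$ from the primitives.

**Lemma 2.** *(a) A region is efficient if $w$ is convex and differentiable and $1+D_i\,w'(V_i)\ge0$ whenever $V_i>0$.*

*(b) Every Logit region has capacity drop at most the largest root $\rho$ of*

$$\kappa(\rho-1)\min_iT_i=\ln\rho+\ln\Big(1+\sum_ia_i\Big).$$

## III. Efficiency of Nash Equilibrium

Company $i$ maximizes its revenue $\sum_jr^jd_i^j(\mathbf N^j)$. A *Nash equilibrium* consists of independent, possibly random allocations $X_1,\dots,X_n$ from which no company gains by deviating. We denote the expected revenues by $p_i$ and their sum by $p$. If all regions have the same fare, $p$ is proportional to served demand.

Every efficient market has an equilibrium. Indeed, any steady state $\mathbf V$ satisfies $D_i(\bar{\mathbf V})\le D_i(\mathbf V)$ for all $i$ and $S(\bar{\mathbf V})\ge S(\mathbf V)$, so all steady states for given fleets have the same demands. Limits of steady states are steady states, and hence $d_i$ is continuous. A game with compact metric strategy sets and continuous payoffs has a mixed equilibrium [14]. For $\rho>1$, our bounds apply to whichever equilibria exist.

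Let $P(\alpha)$ be the supremum of total revenue when the fleets $\alpha_iN_{\rm tot}$ are dispatched centrally. We compare it with $p$ through a smoothness inequality in the sense of [15]. The difficulty is that a deviating company may relieve a rival's wild goose chase and so increase that rival's demand. We handle this by combining all deviations into one state.

Fix a region and two fleet vectors $\mathbf N$ and $\mathbf Q$, with steady states $\mathbf V$ and $\mathbf V^\ast$. Let $\mathbf V^{(i)}$ be the steady state for $(Q_i,\mathbf N_{-i})$, and put $e_i=D_i(\mathbf V^{(i)})$. Let $I=\{i:V_i^{(i)}\ge V_i^\ast\}$, and let $\hat{\mathbf V}$ be the componentwise maximum of $\mathbf V$ and the $\mathbf V^{(i)}$ with $i\in I$.

For $i\notin I$, (3) gives $D_i(\mathbf V^\ast)\le\rho e_i$. For the other companies, Assumptions 2 and 3 give

$$\sum_{i\in I}D_i(\mathbf V^\ast)\le S(\mathbf V_I^\ast,\mathbf 0)\le S(\hat{\mathbf V}).$$

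For each $k$, choose a state $\mathbf U$ that attains the maximum defining $\hat V_k$. Then $D_k(\hat{\mathbf V})\le D_k(\mathbf U)$. If $k\in I$ and $\mathbf U=\mathbf V^{(k)}$, the right side is $e_k$. Otherwise company $k$ has the fleet $N_k$ in $\mathbf U$ and $U_k\ge V_k$, so $D_k(\mathbf U)\le\rho D_k(\mathbf V)$. Thus $S(\hat{\mathbf V})\le\rho S(\mathbf V)+\sum_{i\in I}e_i$, and

$$s(\mathbf Q)\le\rho\,s(\mathbf N)+\rho\sum_id_i(Q_i,\mathbf N_{-i}). \tag{5}$$

**Theorem 1.** *In a market with capacity drop at most $\rho$, every Nash equilibrium satisfies $p\ge P(\alpha)/(2\rho)$. For every $\rho\ge1$, the constant $2\rho$ is best possible, even among Logit markets.*

*Proof.* Let $Q$ be a feasible central allocation. Apply (5) with $\mathbf N=\mathbf X^j$, multiply by $r^j$, sum over regions, and take expectations. Company $i$ earns at most $p_i$ by deviating to $Q_i$, so the revenue of $Q$ is at most $2\rho p$. Tightness follows from Proposition 1 below for $\rho=1$, and from Appendix C for $\rho>1$. ∎

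## IV. Division of the Fleet Cap

In this section markets are symmetric and $\alpha_1\ge\dots\ge\alpha_n$. The benchmark is $P^\star=\sup_\alpha P(\alpha)$, the revenue of a planner who knows demand and chooses both the division and the dispatch. We write $P_{\rm mon}=P(1,0,\dots,0)$ for the revenue of a monopolist.

Let $R=\max_j r^j\sup S^j$ be the largest revenue available in one region. The *guarantee* of a division is

$$\Gamma(\alpha)=\lim_{\varepsilon\downarrow0}\ \inf\ \frac{p}{P^\star}, \tag{6}$$

where the infimum runs over all caps, all symmetric efficient markets with $0<R\le\varepsilon P^\star$, and all their Nash equilibria under $\alpha$. Some restriction on $R$ is needed. If the only region requires nearly the whole cap from one company before anyone rides, only a near-monopoly earns anything.

### A. Revenue Guarantees

Fix an equilibrium of a symmetric market with capacity drop at most $\rho$. Let $g_i^j(z)=r^j\,\mathbb E\,d_i^j(z,\mathbf X_{-i}^j)$ be what company $i$ would earn with $z$ vehicles in region $j$. As in General Lotto games [16], we relax the fleet constraint to hold in expectation:

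$$\Phi_i(b)=\sup\Big\{\sum_j\mathbb E\,g_i^j(Z^j)\ :\ \sum_j\mathbb EZ^j\le bN_{\rm tot}\Big\},$$

where the $Z^j$ are bounded nonnegative random variables. The function $\Phi_i$ is nonnegative and nondecreasing. It is also concave, because random allocations can be mixed. A standard rounding argument (cf. [17]) shows that the relaxation is worth at most one region.

**Lemma 3.** *For every company, $p_i\ge\Phi_i(\alpha_i)-R$.*

*Proof.* The mean of $(Z^j,g_i^j(Z^j))$ lies in the convex hull of its values, so each $Z^j$ may be taken to have finite support. Optimizing the probabilities on these supports is a linear program with $m+1$ constraints besides nonnegativity. A basic optimal solution has at most $m+1$ positive variables, so at most one $Z^j$ remains random. Replacing it by its smallest value gives a feasible deviation and loses at most $R$. ∎

We now use two kinds of deviation. In the first, a company adds part of the planner's allocation to its own. In the second, it imitates its rivals.

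**Lemma 4.** *The following inequalities hold, the last one for each company $i$:*

$$P^\star\le\rho\sum_i\Phi_i\Big(\alpha_i+\frac1n\Big),\qquad P_{\rm mon}\le\rho\sum_i\Phi_i(2\alpha_i), \tag{7}$$

$$P^\star\le\rho\,n\,\Phi_i\Big(\frac{3-2\alpha_i}{n}\Big). \tag{8}$$

*Proof.* Let $Q$ be any allocation with $\sum_{i,j}Q_i^j\le N_{\rm tot}$. Draw an independent uniform permutation $\pi$ of the companies and set $Z_i^j=X_i^j+Q_{\pi(i)}^j$. By symmetry and (4), in every region,

$$s(\mathbf Q)\le s(\mathbf Z)=\sum_id_i(\mathbf Z)\le\rho\sum_id_i(Z_i,\mathbf X_{-i}).$$

The allocation $Z_i$ is independent of $\mathbf X_{-i}$ and uses at most $(\alpha_i+1/n)N_{\rm tot}$ vehicles in expectation. Weighting by fares, summing, and taking expectations gives the first inequality in (7). For the second, repeat the argument with a monopolist's allocation, handed to company $i$ with probability $\alpha_i$.

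To prove (8), fix $i$ and let $X'$ be an independent copy of $X$. In each region set

$$Z_i=Q_i+\sum_{k\ne i}X_k',\qquad Z_k=Q_k+X_k\quad(k\ne i).$$

We claim that $r\,\mathbb E\,d_k(\mathbf Z)\le\rho\,\mathbb E\,g_i(Z_k)$ for every $k$. For $k=i$ this follows from (4).

For $k\ne i$, exchange the labels $i$ and $k$. Then $d_k(\mathbf Z)$ is the demand of company $i$ when it has $Z_k$ vehicles, company $k$ has $Z_i\ge X_k'$, and each other company $l$ has $Z_l\ge X_l$. By (4), this is at most $\rho$ times its demand against $(X_k',(X_l)_{l\ne i,k})$. That vector has the law of $\mathbf X_{-i}$ and is independent of $Z_k$, which proves the claim.

Since $\mathbf Z\ge\mathbf Q$, the revenue of $Q$ is at most $\rho\sum_k\sum_j\mathbb E\,g_i^j(Z_k^j)$. Together, the $n$ allocations $Z_k$ use at most $(1+2(1-\alpha_i))N_{\rm tot}$ vehicles in expectation. Choosing one of them uniformly at random gives (8). ∎

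### B. Worst-Case Markets

We next bound $\Gamma$ from above. Define

$$c=1+\frac{(2\alpha_1-1)_+}{n-1},\qquad C(\tau)=\sum_i\min\{\alpha_i,\tau\}.$$

**Lemma 5.** *For every division and every $\tau\in[0,\alpha_2]$,*

$$\Gamma(\alpha)\le\frac{c}{1+c},\qquad\Gamma(\alpha)\le\frac{C(\tau+1/n)}{1+C(\tau)}. \tag{9}$$

*Proof.* We construct markets in which dispatching reduces to a discrete contest, similar to those in [10].

*Regions.* Let $T=1$ and $w(V)=V^{-1/2}$. Given the number $m$ of regions, take a small $\delta>0$. Let $\chi$ rise linearly from 0 to 1 on $[\delta,2\delta]$, and let $h$ do so on $[1-5m\delta,1-4m\delta]$. Extend both by 0 to the left and 1 to the right.

Each passenger has a uniformly random favorite company. Independently, she regards company $i$ as *available* with probability $\chi(V_i)$ and as *fast* with probability $h(V_i)$. There are two kinds of region.

- In a *loyal* region, she rides with her favorite if it is fast, and otherwise does not ride.
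- In a *contested* region, she chooses uniformly among the fast companies. If none is fast, she rides with her favorite if it is available.

Both kinds are symmetric and satisfy Assumptions 1–3. Since $D_i=0$ for $V_i\le\delta$, a small enough passenger flow ensures $O_i\le\delta$ and the condition of Lemma 2(a). The fare then sets the *value* of the region, that is, fare times flow. Loyal regions have value $n$.

*Strategies.* Let $k_i=\lfloor N_i\rfloor$, with $N_{\rm tot}$ so large that $k_i\ge1$ whenever $\alpha_i>0$. For small $\delta$, company $i$ can have $h>0$ in at most $k_i$ regions. Conversely, if $\alpha_i>0$, it can *claim* any set of at most $k_i$ regions by sending $1-3m\delta$ vehicles to each of them and $3\delta$ to every other region. Whatever its rivals do, it then has $\chi=1$ everywhere, $h=1$ in the claimed regions, and $h=0$ elsewhere.

Against rivals who play in this way, a company's revenue in a region is nondecreasing in its own $\chi$ and affine in its own $h$. The gain from claiming a loyal region is 1. For a contested region of value $v$, the gain is $v/(\ell+1)$ if $\ell\ge1$ rivals claim it, and $v(1-1/n)$ if none does. A profile of claims is therefore a pure equilibrium if every claim made has gain 1, every other claim has gain at most 1, and each company either makes $k_i$ claims or claims all regions.

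Both markets below have $Y=\lfloor N_{\rm tot}/n\rfloor$ loyal regions. The planner collects the full value of every region by dividing the cap equally and letting each company claim all the loyal regions.

*First market.* Pair the claims of different companies as far as possible. This leaves $(2\alpha_1-1)_+N_{\rm tot}+O(n)$ claims unpaired. Create a contested region of value 2 for each pair, and one of value $n/(n-1)$ for each unpaired claim. Nobody claims the loyal regions. This profile meets the equilibrium conditions, with $p=cN_{\rm tot}+O(n)$ and $P^\star=(1+c)N_{\rm tot}+O(n)$.

*Second market.* List $t=\lfloor\tau N_{\rm tot}\rfloor$ contested regions, followed by the loyal ones. Give the $q$-th contested region the value $\#\{i:k_i\ge q\}$, which is at least 2 because $\tau\le\alpha_2$. Company $i$ claims the first $\min\{k_i,t+Y\}$ regions. This is again an equilibrium, with $p=C(\tau+1/n)N_{\rm tot}+O(n)$ and $P^\star=(1+C(\tau))N_{\rm tot}+O(n)$.

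In both markets $R\le n$, so letting $N_{\rm tot}\to\infty$ proves (9). ∎

### C. Optimal Division

**Theorem 2.** *For symmetric efficient markets with small regions, the guarantee (6) has the following properties.*

*(a) Parity has $\Gamma=1/2$ for every $n$. No division with $\alpha_1\le1/2$ does better, and no division exceeds $\frac12+\frac1{2n^2}$.*

*(b) Let $n=2$ and $x=\alpha_2$. Then*

$$\Gamma=\frac{1+4x}{2+4x}\quad\Big(0\le x\le\frac16\Big),\qquad\Gamma=\frac{2-2x}{3-2x}\quad\Big(\frac16\le x\le\frac14\Big),$$

$$\frac{3-4x(1-x)}{3+4x(1-x)}\le\Gamma\le\frac{2-2x}{3-2x}\quad\Big(\frac14\le x\le\frac12\Big).$$

*Hence 5:1 is the unique best division, with $\Gamma=5/8$. The minimum $\Gamma=1/2$ is attained only at parity and at monopoly.*

*(c) For $2\le n\le5$, the division $(4n-3):(n-1):\dots:(n-1)$ has*

$$\Gamma=\gamma_n:=\frac{n^3+2n-2}{2n^3+n^2-2n}>\frac12,$$

*and it is the best division with $\alpha_2=\dots=\alpha_n$.*

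*(d) For $n\ge8$, parity maximizes $\Gamma$. For $n=6,7$, it does so among divisions with $\alpha_2=\dots=\alpha_n$.*

*Moreover, let $\gamma$ be any value or lower bound stated for $\Gamma(\alpha)$ in (a)–(c). In every symmetric market with capacity drop at most $\rho$, every Nash equilibrium under $\alpha$ satisfies*

$$p\ge\frac{\gamma}{\rho}P^\star-nR. \tag{10}$$

*Proof.* **Lower bounds.** Measure revenue in units of $P^\star/\rho$. By Lemma 3, both (10) and $\Gamma\ge\gamma$ follow once $\sum_i\Phi_i(\alpha_i)\ge\gamma$. At parity, concavity gives $\Phi_i(1/n)\ge\frac12\Phi_i(2/n)$, so (7) gives $\gamma=1/2$.

Next suppose that

$$\alpha_2=\dots=\alpha_n\le\frac{n-1}{n^2+2n-2}. \tag{11}$$

Put $y=n\alpha_2$, $\lambda=y/(1+y)$, and $b=(3-2\alpha_1)/n$. The inequality in (11) is equivalent to $\alpha_2\le\alpha_1-b$. Therefore

$$\alpha_1\ge\lambda\Big(\alpha_1+\frac1n\Big)+(1-\lambda)b,\qquad\alpha_k=\lambda\Big(\alpha_k+\frac1n\Big)\quad(k\ge2).$$

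Concavity, (7), and (8) now give

$$\sum_i\Phi_i(\alpha_i)\ge\lambda+\frac{1-\lambda}{n}=G(y),\qquad G(y):=\frac{y+1/n}{1+y}.$$

This is the lower bound in (b) for $x\le1/6$. Equality in (11) gives the division in (c), for which $G(y)=\gamma_n$.

For the rest of (b), put $u=\frac12+x$ and $v=\frac32-x$. Lemma 4 gives

$$\Phi_1(v)+\Phi_2(u)\ge1,\qquad\Phi_1(u)\ge\tfrac12,\qquad\Phi_2(v)\ge\tfrac12.$$

If $\frac16\le x\le\frac14$, let $\lambda=\frac{1-4x}{2-4x}$ and $\mu=(x-\lambda u)/v$. Both lie in $[0,\frac14]$, and

$$1-x=\lambda v+(1-\lambda)u,\qquad x=\lambda u+\mu v.$$

Hence

$$\Phi_1(1-x)+\Phi_2(x)\ge\lambda+\frac{1-\lambda}2+\frac\mu2=\frac{2-2x}{3-2x}.$$

If $x\ge\frac14$, then $1-x\le u$ and $x\le v$. The sum is then at least $\frac{1-x}{2u}+\frac x{2v}$, which is the stated bound.

**Upper bounds.** Take $\tau=\alpha_2$ in (9). At most one share exceeds $\alpha_2$, so

$$\Gamma(\alpha)\le G(y),\qquad y=C(\alpha_2)=\alpha_2+1-\alpha_1. \tag{12}$$

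The function $G$ is increasing, and $G(y)\le\frac12$ exactly when $y\le1-2/n$. If $\alpha_2=\dots=\alpha_n$, then $y=n\alpha_2$ as before.

(a) If $\alpha_1\le\frac12$, then $c=1$ and $\Gamma\le\frac12$. For the general bound, suppose first that $2(1-\alpha_1)\le\frac{n-1}{n+1}$. Then $y\le\frac{n-1}{n+1}$, and (12) gives $\Gamma\le\frac{n^2+1}{2n^2}$. Otherwise $c\le\frac{n^2+1}{n^2-1}$, and (9) gives the same bound.

(b) Here $y=2x$ and $c=2-2x$, so (12) and (9) give the stated upper bounds.

(c) The stated division has $\alpha_1>\frac12$ and

$$c=\frac{n^3+2n-2}{(n-1)(n^2+2n-2)},$$

so $c/(1+c)=\gamma_n=G(y)$. Lowering the common share $\alpha_2$ lowers $G(y)$, and raising it lowers $c$.

(d) By (a), we may assume $\alpha_1>\frac12$. If the other shares are equal and $n\ge6$, then $y<\frac n{2(n-1)}\le1-\frac2n$, and (12) applies.

Now let $n\ge8$, and note that $C(\tau)<\tau+\frac12$ for all $\tau$. If $\alpha_2\le1/n$, then $y<\frac1n+\frac12\le1-\frac2n$, and (12) applies again. If $C(1/n)\le\frac12$, use $\tau=0$ in (9). In the remaining case $\tau=1/n$ is admissible, and it gives $\Gamma\le\frac{3/4}{3/2}=\frac12$. ∎

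The second inequality in (7), concavity, and Lemma 3 also bound the cost of fragmentation for every division.

**Corollary 1.** *In a symmetric market with capacity drop at most $\rho$, every Nash equilibrium under every division satisfies $p\ge P_{\rm mon}/(2\rho)-nR$.*

The markets of Lemma 5 are not Logit, and the lemma exhibits only one bad equilibrium. The weakness of a balanced duopoly depends on neither feature, as Appendix B shows.

**Proposition 1.** *For every $\varepsilon>0$ there is a symmetric efficient Logit duopoly with $0<R\le\varepsilon P^\star$ in which every Nash equilibrium at parity satisfies*

$$p\le\big(\tfrac12+\varepsilon\big)\min\big\{P_{\rm mon},\,P(\tfrac12,\tfrac12)\big\}.$$

## V. Numerical Illustration

Table I evaluates the constructions of Lemma 5 for a duopoly with $N_{\rm tot}=12$ and $\tau=\alpha_2$. The markets are built separately for each division. In the first, the companies spend their fleets on passengers who would have ridden anyway, which is most costly at parity. In the second, the smaller company leaves its loyal passengers unserved. For shares below 1/6, this second loss determines the guarantee.

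**Table I.** Ratios $p/P^\star$ for a duopoly.

| Fleets | First market | Second market | Guarantee $\Gamma$ |
|---|---|---|---|
| 6 and 6 | 12/24 | 12/24 | 1/2 |
| 8 and 4 | 16/28 | 12/20 | between 19/35 and 20/35 |
| 9 and 3 | 18/30 | 12/18 | 3/5 |
| **10 and 2** | **20/32** | **10/16** | **5/8** |
| 11 and 1 | 22/34 | 8/14 | 4/7 |
| 12 and 0 | 24/36 | 6/12 | 1/2 |

Table II summarizes Theorem 2. For every $n$, the listed division is within 0.017 of the best possible guarantee.

**Table II.** Guarantees by number of companies.

| $n$ | Division | Its guarantee | Upper bound for all divisions |
|---|---|---|---|
| 2 | 5:1 | 5/8 | 5/8 |
| 3 | 9:2:2 | 31/57 | 5/9 |
| 4 | 13:3:3:3 | 35/68 | 17/32 |
| 5 | 17:4:4:4:4 | 133/265 | 13/25 |
| 6 | parity | 1/2 | 37/72 |
| 7 | parity | 1/2 | 25/49 |
| $\ge8$ | parity | 1/2 | 1/2 |

## VI. Conclusion

We treated fleet shares as a regulatory decision and judged them by worst-case equilibrium revenue. For symmetric efficient markets with small regions, the best duopoly is 5:1, and parity ties with monopoly for last place. Parity is optimal once there are eight companies. The advantage of balanced fleets observed in [1] therefore depends on the market considered, even within the Logit family. For given fleets, competition costs at most the tight factor $2\rho$.

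Several questions remain open. We have not determined the best division for $3\le n\le7$, whether parity is optimal for $n=6,7$, or the exact duopoly guarantee for $1/4<\alpha_2<1/2$. The guarantee of the 5:1 division holds in the Logit markets covered by Theorem 2, but another division may do better if demand is known to be Logit. Endogenous fares and traffic congestion lie outside the model.

## VII. Appendix

### A. Proof of Lemma 2

Consider two states as in (3), drop the index $i$, and suppose $D>\tilde D$. If $\tilde D=0$, then $\tilde V=N$, which forces $V=N$ and $D=0$. Hence $\tilde D>0$ and $\tilde V>0$.

(a) Equation (1) and convexity give the contradiction

$$V-\tilde V=(\tilde w+T)\tilde D-(w+T)D<(\tilde w-w)\tilde D\le|w'(\tilde V)|\,\tilde D\,(V-\tilde V)\le V-\tilde V.$$

(b) Let $z=D/\tilde D$. Since $(w+T)D\le(\tilde w+T)\tilde D$, we have $T(z-1)\le\tilde w-w$. The denominator in (2) lies between $1$ and $1+\sum_ka_k$, so $z\ge e^{\kappa(\tilde w-w)}/(1+\sum_ka_k)$. Therefore $\kappa T(z-1)\le\ln z+\ln(1+\sum_ka_k)$, and $z$ is at most the stated root. ∎

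### B. Proof of Proposition 1

Fix a small $\eta>0$. A region of type A has $T=\beta=1$, $\kappa=4$, $a_1=a_2=a$, and $rD_{\max}=1$. For fixed $a$ and $D_{\max}\to0$, it becomes efficient by Lemma 2(a), and $O_i\to0$ uniformly. If we then let $a\to\infty$, the revenue of one vehicle against $z$ rival vehicles converges uniformly in $z$ to

$$1-\frac1{1+e^{4\xi}},\qquad\xi=z^{-1/2}-1.$$

This limit is at least $1-z/2$. The claim is trivial for $z=0$ and $z\ge2$. Otherwise $\xi>-0.3$, and

$$e^{4\xi}\ge1+4\xi+8\xi^2+\tfrac{32}3\xi^3\ge1+4\xi+2\xi^2=\frac2z-1.$$

We may therefore choose $a$ and $D_{\max}$ so that the region is efficient, one vehicle earns at least $1-z/2-\eta^2$ against $z$, and $\eta$ unopposed vehicles earn at least $1-\eta$.

A region of type B is any efficient Logit region with $a_1=a_2>0$ and common trip times. Its unopposed revenue per vehicle is continuous and tends to zero at $0$ and at $\infty$, so it is maximal at some fleet $z_0$. Scale the fare so that this maximum is $\frac12-\eta$. By (4), no company earns more than this per vehicle there.

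Take $K$ regions of type A, $\lceil2K/z_0\rceil$ regions of type B, and $N_1=N_2=K$. In an equilibrium, let $L$ be the expected number of vehicles not sent to type A. Each company could send one vehicle to every region of type A. Adding the two equilibrium conditions gives the first inequality in

$$K+\frac L2-2K\eta^2\le p\le K+\Big(\frac12-\eta\Big)L.$$

Hence $L\le2\eta K$ and $p\le(1+\eta)K$.

A monopolist, or two coordinated equal fleets, can send $\eta$ vehicles to each region of type A and the rest in groups of $z_0$ to distinct regions of type B. This earns at least $(2-4\eta)K-z_0$. Since $R$ and $z_0$ do not depend on $K$, taking $\eta$ small and then $K$ large completes the proof. ∎

### C. Proof of Tightness in Theorem 1 for $\rho>1$

Fix $0<\omega<\rho-1$ and $0<\eta<\frac12$. We use three companies and four Logit regions, and $o(1)$ refers to $\kappa\to\infty$.

*Shared regions.* Regions A and B have $D_{\max}=T=1$, $\beta=\kappa^{-4}$, and fares $1$ and $1-\eta$, respectively. Company 1 has $N_1=1-\eta/2$ and $a_1=e^{\kappa\omega}$ in both. Its *partner* is company 2 in A and company 3 in B. The partner has attraction $\eta a_1$, and the remaining company has attraction zero. By Lemma 2(b), the capacity drop is at most $1+\omega+o(1)<\rho$. We need two facts.

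(i) If company 1 is alone with $0<z\le N_1$ vehicles, then $D=z/(1+\omega)+o(1)$, uniformly in $z$. Indeed, $D/(1-D)=e^{\kappa(\omega-w)}$ and $D\le N_1$ imply $w\ge\omega-o(1)$, and so $V=o(1)$. Also $(w-\omega)D\le1/\kappa$, because $D\le e^{-\kappa(w-\omega)}$. Substitution in (1) proves the claim.

(ii) If company 1 has at least $1-2\eta/3$ vehicles and its partner at least $\eta$, then total demand is $1-o(1)$ and the partner's demand is at most $2\eta$. To see this, give both the empty fleet $\beta$, so that both waits are $\kappa^{-2}$. Their demands are then at most $1/(1+\eta)<1-2\eta/3$ and $\eta/(1+\eta)<\eta$, so this vector lies in $\mathcal F$ for large $\kappa$. By Lemma 1, the selected waits are at most $\kappa^{-2}$, and (2) gives the claim. In the same way, company 2 alone in A with at least two vehicles serves $1-o(1)$.

*Private regions.* Let $v_2=2$ and $v_3=\eta$. Company $i\in\{2,3\}$ is the only one with positive attraction in a further region. That region has $T=\beta=1$, waiting sensitivity $\kappa_0=12/\eta$, attraction $e^{\kappa_0/\sqrt{v_i}}$, and $rD_{\max}=8\eta$. Take $D_{\max}$ so small that the region is efficient and $|dO/dV|\le\frac12$. Set $N_i=v_i+O(v_i)\le\frac32v_i$, so that the whole fleet earns $4\eta$ there.

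Withdrawing $z$ vehicles lowers $V$ by at least $z/2$ and raises the wait by at least $z/12$. The resulting loss is at least

$$4\eta\tanh\frac z{2\eta}\ge\min\{z,2\eta\}. \tag{13}$$

*Equilibrium.* Keep companies 2 and 3 in their private regions. Let company 1 play a best response, which exists by upper semicontinuity. By (i) and the difference in fares, it sends $N_1-o(1)$ vehicles to A.

By (ii) and $D\le z$, company 2 earns at most $\min\{z,2\eta\}$ from moving $z$ vehicles to A. Company 3 earns at most $z\le2\eta$ from moving $z$ vehicles to B. In view of (13), the profile is a pure equilibrium, and

$$p\le\frac1{1+\omega}+8\eta+o(1).$$

A central dispatcher can send company 2 to A and companies 1 and 3 to B, which earns $2-\eta-o(1)$ by (ii). Letting $\kappa\to\infty$, then $\eta\to0$ and $\omega\to\rho-1$, brings $P(\alpha)/p$ arbitrarily close to $2\rho$. ∎
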